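# How Much of a Looped Network Can Be Deleted? Optimal Approximation after Pruning with Polylogarithmically Many Calls per Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ bounded-size ReLU modules and $T$ calls, the optimal uniform error for Lipschitz functions on $[0,1]^d$ is of order $(KT)^{-1/d}$. This frontier assumes that the weights are fitted to the modules that will be run. We ask whether it survives when modules are deleted afterwards. Consider $J$ stages, each looping one module $r$ times. If $r\ge C_d\log^3(2J)$, we construct for each target one network, with bounded weights, in which *every* set of $K$ surviving stages has error $O((K^2r)^{-1/d})$. All $2^J-1$ subnetworks thus lie on the frontier at once. We then show that looping is necessary for this property. If $J$ is large enough relative to $Kr$, then for some target every network has $K$ stages whose error is $\Omega((Kr)^{-1/d})$, the rate of a single shared module. This happens once $J$ is exponential in $Kr$ for bounded weights, and once $J$ is a tower of fixed height in $Kr$ for arbitrary real weights. For bounded weights, the required loop count therefore lies between the orders $\log J$ and $\log^3J$. All results assume fixed $d$ and exact arithmetic.

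## 1 Introduction

Looped networks exchange stored parameters for repeated computation. For Lipschitz targets the exchange rate is known: the best uniform error is determined, up to constants, by the product of the numbers of modules and calls (Anonymous, 2026; Liang & Chen, 2026). The optimal construction gives each region of the domain to one module. Deleting that module erases the function on its region.

In practice, blocks are often removed from a network after training. A fully shared network tolerates this, since its calls are interchangeable, but it gains nothing from storing many modules. This raises two questions: *can a network benefit fully from whichever modules remain, and how much looping does that require?*

We study networks with $J$ stages of $r$ calls each. The weights are chosen for the target, and an adversary then deletes stages. There is no refitting, and the network receives no list of the deletions.

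▷ **Every subnetwork can be optimal.** If $r\ge C_d\log^3(2J)$, one choice of bounded weights gives error $O((K^2r)^{-1/d})$ for every $K$ and every set of $K$ surviving stages. A network fitted from scratch with $K$ modules and $Kr$ calls has no better worst-case order. The construction stores an erasure code in the weights and decodes it in one pass with a state of fixed dimension.

▷ **Short loops lose the benefit of distinct modules.** For fixed $K$ and $r$ and sufficiently large $J$, the optimal error after pruning to $K$ stages has order $(Kr)^{-1/d}$. This holds even with unrestricted real weights. No bounded loop count can therefore keep all subnetworks optimal as $J$ grows.

## 2 Background and Related Work

### 2.1 Deleting parts of a network

Trained residual networks and language models can tolerate the removal of some layers (Veit et al., 2016; Gromov et al., 2025), and training can encourage this tolerance (Fan et al., 2020). Approximation theory for dropout gives high-probability guarantees under random failures (Yao, 2026). Here the deletions are adversarial, remove whole stages, and may leave any fraction of the network.

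### 2.2 Approximation and coding

The frontier connects the rate $T^{-1/d}$ for one repeated module (Zhang et al., 2023) with the rate $T^{-2/d}$ for untied networks (Yarotsky, 2018). Liang & Chen (2026) determine the rate for every call sequence known in advance. Abadie et al. (2026) show that a fixed recurrence can converge to any continuous function on an interval. Huang et al. (2026) obtain the Lipschitz rate $T^{-1/d}$ at all times $T$ with one repeated layer. Deleting calls from their network only shortens it, so theirs is the best earlier guarantee under arbitrary pruning that we know.

**Table 1:** Uniform error for Lipschitz targets when $K$ modules and $T$ calls are executed.

| Work | Network | Deletions without refitting | Error order |
|---|---|---|---|
| Anonymous (2026) | multi-stage | none | $(KT)^{-1/d}$ |
| Huang et al. (2026) | one shared layer | any calls | $T^{-1/d}$ |
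| Theorem 1 | $r\ge C\log^3(2J)$ | any stages | $(KT)^{-1/d}$ |
| Theorem 1 | untied, $r=1$ | any, leaving $T\ge C\log^3(2J)$ | at most $(T^2/\log^3(2J))^{-1/d}$ |

Our construction uses the Chinese remainder code (see Goldreich et al., 2000). Its aims are those of information dispersal (Rabin, 1989) and priority encoding (Albanese et al., 1996). Gupta et al. (2024) study one-pass decoding with few bits of memory, and Fan et al. (2026) use Chinese remaindering for approximation with nonstandard activations. We take increment coding from Yarotsky (2018), the median over $2d+1$ shifted grids from Anonymous (2026), and stack simulation from Siegelmann & Sontag (1995).

The lower bound uses the standard reduction from approximation to labelings (Yarotsky, 2017). It also uses the idea that long sequences contain subsequences that grow rapidly in suitable coordinates (Bukh & Matoušek, 2014; Pór, 2018). We show that boundedly many terms of such a subsequence determine the labels computed by the network.

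## 3 Pruned Multi-Stage Networks

**Libraries and calls.** Fix $d$, a state dimension $m$, and the widths and depths of a ReLU module and a ReLU readout. We call these choices the *architecture*. A *library* consists of an affine map $A_{\rm in}:\mathbb R^d\to\mathbb R^m$, modules $G_1,\dots,G_J:\mathbb R^m\to\mathbb R^m$, and a readout $R_{\rm out}$. A call sequence $\sigma\in\{1,\dots,J\}^T$ defines
$$\Phi^\sigma=R_{\rm out}\circ G_{\sigma_T}\circ\cdots\circ G_{\sigma_1}\circ A_{\rm in}.$$
Keeping the stages $S=\{j_1<\dots<j_K\}$ gives the subnetwork
$$\Phi^{S,r}=R_{\rm out}\circ G_{j_K}^{\,r}\circ\cdots\circ G_{j_1}^{\,r}\circ A_{\rm in}.$$

**Worst-case error after pruning.** Let $\mathcal F$ be the class of functions $[0,1]^d\to[-1,1]$ with Euclidean Lipschitz constant at most one. For $2\le B\le\infty$ and $1\le K\le J$, put
$$\mathcal P_B(J,K,r)=\sup_{f\in\mathcal F}\ \inf_{\text{libraries}}\ \max_{|S|=K}\|f-\Phi^{S,r}\|_\infty .$$
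The infimum is over libraries whose weights, including biases, have absolute value at most $B$. Every weight may depend on $f$.

A subnetwork has $K$ modules and $Kr$ calls. The frontier lower bound (Anonymous, 2026, Lemma 10) therefore gives
$$\mathcal P_B(J,K,r)\ge c\,(K^2r)^{-1/d}.\tag{1}$$

Constants $c,C$ depend only on $d$ and the architecture, and may change between occurrences. Lower bounds hold for every architecture. Upper bounds require the architecture and $B$ to be large enough in terms of $d$. Logarithms are binary, and $\exp_h$ is the $h$-fold iterate of $t\mapsto2^t$.

## 4 The Frontier under Arbitrary Pruning

Call a sequence $\sigma$ *$g$-local* if $\sigma_t=\sigma_{t'}$ implies $|t-t'|<g$.

**Theorem 1 (One library for all subnetworks).** *For every $d$ there are an architecture and constants $B,C$ with the following property. Let $J\ge1$ and $g\ge C\log^3(2J)$ be integers, and let $f\in\mathcal F$. There is a library of $J$ modules, with all weights in $[-B,B]$, such that*
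$$\|f-\Phi^\sigma\|_\infty\le C\,(T^2/g)^{-1/d}$$
*for every $g$-local sequence $\sigma$ of length $T\ge g$. In particular, if $r\ge C\log^3(2J)$, one library satisfies*
$$\|f-\Phi^{S,r}\|_\infty\le C\,(|S|^2r)^{-1/d}\qquad\text{for every nonempty }S.\tag{2}$$

**The cost of pruning.** By (1), the order in (2) is optimal for every size of $S$. Deleting any 99% of the stages changes the bound only by a constant factor. The surviving stages may also be run in any order.

**Untied networks.** For $r=1$, take $g=\lceil C\log^3(2J)\rceil$. For large $J$, any half of the modules then gives error $O((J^2/\log^3J)^{-1/d})$. The exponent $2/d$ of very deep networks thus survives adversarial pruning.

### 4.1 Proof scheme

Copying is too wasteful: to survive the deletion of half the stages, a value must be copied into more than half of them. An erasure code avoids this cost, but decoding needs one symbol from each of many weights. Extracting even one symbol digit by digit can take the entire call budget. We therefore combine the weights first and extract digits once.

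*(i) Give each module a residue of every message.* Split the quantized function into integer messages $a_c$. For this outline, suppose that all moduli $p_{j,c}$ are pairwise coprime. Module $j$ stores one integer $Z_j$ with $Z_j\equiv a_c\pmod{p_{j,c}}$ for all $c$.

*(ii) Combine the modules that arrive.* The input determines $c$. If modules $j_1,\dots,j_k$ are encountered, then
$$\sum_{i=1}^k\frac{Z_{j_i}}{p_{j_i,c}}\equiv a_c\sum_{i=1}^k\frac1{p_{j_i,c}}\pmod1 .$$
Both sums can be accumulated as fractions. Each term needs one multiplication by a stored weight and a number of calls proportional to the length of its modulus.

*(iii) Decode once.* One long reduction and one modular division recover $a_c$, whichever modules were used. The network repeats this for $k=1,2,4,\dots$ on finer grids and keeps its latest answer.

Appendix A gives the proof, including efficiently computable moduli and bounded weights.

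## 5 Why Looping Is Necessary

**Theorem 2 (Collapse to the shared rate).** *For every architecture there are $c,C>0$ and an integer $h$ such that*
$$\mathcal P_B(J,K,r)\ge c\,(Kr)^{-1/d}$$
*in each of the following cases:*

*(a) $B<\infty$ and $J\ge B^{CKr}$;*

*(b) $B=\infty$ and $J\ge\exp_h(Kr)$.*

This order is attained by $J$ identical modules. Apply Theorem 1 with one module and $g=T=Kr$, or use the zero network if $Kr$ is below a constant. In the range of Theorem 2, distinct modules therefore improve the worst-case error by at most a constant factor.

**Corollary 3 (Required loop count).** *Suppose that every $f\in\mathcal F$ has a library satisfying (2) with a constant $A$ in place of $C$. Then $J<\exp_h(C_Ar)$. If the weights lie in $[-B,B]$, then $r\ge c_A\log J/\log B$.*

*Proof.* Take $K=\lfloor(A/c)^d\rfloor+1$, so that $A(K^2r)^{-1/d}<c(Kr)^{-1/d}$. The relevant hypothesis of Theorem 2 must fail for this $K$. □

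### 5.1 Proof scheme

**Bounded weights.** A large library contains $K$ nearly equal modules. Keeping only these produces, up to a small error, a fully shared network.

**Arbitrary weights.** Closeness is no longer useful, because large weights can amplify any difference. Nor does a long sequence of parameter vectors have to contain uninformative subsets: any $K$ points on the graph of a polynomial of degree $K-1$ determine $K$ real numbers.

The proof instead uses the bounded state dimension. Once the activations are fixed, each stage enters the output through boundedly many matrix entries. Ramsey's theorem gives a subsequence of modules on which one product dominates the resulting expansion. Its sign is determined by boundedly many modules, independently of $K$. The number of possible labelings then obeys the same bound as for a shared network. Appendix B gives the proof.

## 6 Extension to Hölder Targets

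Both theorems hold for $[-1,1]$-valued unit $\alpha$-Hölder functions, $0<\alpha\le1$, with $1/d$ replaced by $\alpha/d$. In Appendix A, replace the quantization step $1/M$ by the power of two in $[M^{-\alpha},2M^{-\alpha})$, and list the exponents of these steps in the module labels. Neighboring quantized values still differ by at most one step. In Appendix B.2, use the values $\pm\nu^{-\alpha}/2$ and the metric $\|x-y\|_2^\alpha$. Nothing else changes.

## 7 Discussion

With polylogarithmically many calls per stage, the storage–computation frontier holds for all subnetworks of one network simultaneously. With a bounded number of calls per stage, it cannot hold for all of them as $J$ grows. Loops thus have a role beyond saving parameters: in our construction, they give the network time to identify the modules that remain.

**Limitations and future work.** We do not determine the exact threshold. For bounded weights it lies between $\log J$ and $\log^3J$, and for arbitrary weights our lower bound is only an iterated logarithm. We also do not know whether untied networks must lose a logarithmic factor when exactly half their modules are deleted.

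The dependence of the module size on $d$ is not optimized. The weights are bounded, but the target-dependent weight of each module has $O(Jg)$ binary digits and is used exactly. The results do not show that training finds these weights or explain why trained models tolerate pruning.

## AI Use Statement

This paper, including its proofs, was produced by an AI system and has not been independently refereed.

## A Proof of the Upper Bound

We first reduce the construction to a program with real registers. We then define the code and analyze its decoder.

### A.1 Register programs with bounded weights

Write $\rho(t)=\max\{t,0\}$. A *program* has finitely many lines and real registers. Each line does one of three things:

- It applies a fixed ReLU network to the register vector.
- It branches on a register.
- It *samples*: it writes $(\theta u,\theta'u,\xi)$ to three registers. Here $u$ is a register, and $\theta,\theta',\xi\in[0,1]$ are constants of the module being called.

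A run is *legal* if all registers stay in $[-1,1]$ and every branch reads $0$ or $1$.

**Lemma 4 (Programs as modules).** *For each program there is a ReLU module, depending on $(\theta,\theta',\xi)$, whose call performs one step of any legal run. Its size and weights are bounded in terms of the program alone.*

*Proof.* Store the current line as a one-hot vector $(s_a)$. The function
$$\chi(s,v)=\rho(v)-\rho(v-s)-\rho(-v)+\rho(-v-s)$$
vanishes for $s=0$, and equals $v$ for $s=1$ and $|v|\le1$. Evaluate the update $I_a(z)$ of every line and set the registers to $\sum_a\chi(s_a,I_a(z))$, coordinatewise. A line that branches on $v$ passes $\chi(s_a,v)$ and $\chi(s_a,1-v)$ to the indicators of its two successors. Any other line passes $s_a$ to its successor. □

Store a stack of bits $a_1,a_2,\dots$ as $v=\sum_i(2a_i+1)4^{-i}$. Clipping $4v$ and $4v-2$ to $[0,1]$ gives the nonemptiness flag and the top bit. Pushing and popping a known bit are affine maps. Programs therefore simulate multitape Turing machines with constant slowdown (Siegelmann & Sontag, 1995). A binary counter runs a loop $L$ times with $O(L)$ overhead.

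**Lemma 5 (Arithmetic).** *A program can legally perform the following tasks.*

*(i) Given an integer $0\le p<2^L$ on a stack, multiply a register by $p2^{-L}$ in $O(L)$ steps.*

*(ii) Given a register $v\in[0,1]$ at distance at least $2^{-L'}$ from $2^{-L}\mathbb Z$, with $L'\ge L$, put $\lfloor2^Lv\rfloor$ on a stack in $O(L')$ steps.*

*(iii) Given a solvable congruence $V\equiv yV'\pmod Q$ with $L$-bit data, find a solution $y$ of least absolute value in $O(L\log L)$ steps.*

*Proof.* (i) To multiply $u$, start from $v=0$ and apply $v\leftarrow(v+\text{bit}\cdot u)/2$ to the bits of $p$, least significant first.

(ii) Form $\mu=2^{-L'}$ by halving. Put $v_0=v$ and $v_{i+1}=1-|2v_i-1|$. On each dyadic interval of length $2^{-i}$, the map $v\mapsto v_i$ has slope $\pm2^i$ and equals $1/2$ at the midpoint. Hence $|2v_i-1|\ge\mu$ for $i<L$, and
$$\min\{\rho(2v_i-1),\mu\}=\mu\beta_i,\qquad\beta_i=\mathbf 1[v_i>1/2].$$
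Start from $s=0$ and apply $s\leftarrow(s+\mu+2\mu\beta_i)/4$ for $i<L$. This builds $\mu$ times a stack containing the $\beta_i$, without branching on them. Doubling $L'$ times gives the stack itself. Binary digit $i+1$ of $v$ is $\beta_0\oplus\dots\oplus\beta_i$.

(iii) Two uses of (i) form $2^{-2L}$ times the product of two $L$-bit integers. Adding $2^{-2L-1}$ and using (ii) returns the product in $O(L)$ steps. Given a multiplication routine of cost $\mathsf M(L)$, with $\mathsf M(L)/L$ nondecreasing, division and the extended gcd cost $O(\mathsf M(L)\log L)$ (Schönhage, 1971; Brent & Zimmermann, 2010). Compute $D=\gcd(V',Q)=uV'+vQ$, and reduce $uV/D$ modulo $Q/D$ to its least absolute residue. □

### A.2 A code that any $k$ modules can decode

Set $N=Jg$ and $\lambda=\lceil\log N\rceil$. Let $b$ be the power of two in $[256\lambda^2,512\lambda^2)$. Let $\gamma$ be the largest power of two not exceeding $g/C_1$. Here $C_1\ge1$ is the timing constant of the fixed program in Section A.3, and does not depend on $\gamma$. Since $\lambda\le\log(2J)+\log g$, a large enough constant in Theorem 1 ensures
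$$512\lambda^3\le\gamma\le g.$$

Our moduli will be consecutive integers, so that they are easy to compute. They are not pairwise coprime, but each will have a large factor coprime to all the others. Put $Y=N^2$ and write $p=p^-p^+$, where $p^-$ contains the prime factors at most $Y$, with multiplicity.

**Lemma 6 (Moduli).** *There is an integer $X\in[2^b,2^{b+1})$ such that $(X+t)^+\ge2^{b/2}$ for all $0\le t<Y$.*

*Proof.* Choose $X$ uniformly. Since $X+t<2^{b+2}$, any integer $s$ divides $X+t$ with probability at most $5/s$. We use Rankin's trick with $\delta=1/(4\log Y)$. For primes $\ell\le Y$, we have $\ell^{\delta-1}\le2^{1/4}/\ell<0.6$. Also $(1-x)^{-1}\le e^{2x}$ on $[0,0.6]$. Therefore
$$\sum_{s=s^->2^{b/2}}\frac1s\le2^{-\delta b/2}\prod_{\ell\le Y}(1-\ell^{\delta-1})^{-1}\le2^{-\delta b/2}\,Y^3 .$$
As $b\ge64\log^2Y$, we have $2^{-\delta b/2}\le Y^{-8}$. The probability that some $(X+t)^-$ exceeds $2^{b/2}$ is thus at most $5Y^{-4}<1$. □

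For $1\le j\le J$ and $0\le c<N$, define
$$X_j=X+(j-1)N,\qquad p_{j,c}=X_j+c.$$
These integers are distinct and differ by less than $Y$. Each $p_{j,c}^+$ is therefore coprime to every other modulus.

**Messages.** There is one *level* for each power of two $k\le J$. At level $k$, put
$$n=k\gamma/b\le N,\qquad F=kb/16.$$
Let $M$ be the largest power of two with $M^d\le nF=k^2\gamma/16$. Then $M\le2^{2\lambda}$.

Divide the cube into $M^d$ equal cells. To number a cell, start from $I=0$ and process its coordinates $a\in\{0,\dots,M-1\}$ in turn. Replace $I$ by $MI+a$ if $I$ is even, and by $MI+M-1-a$ otherwise. Consecutive cells share a face, so their values $\lfloor Mf(\text{center})\rfloor$ differ by at most one.

Cut this list into at most $n$ segments of length $F$, the last possibly shorter. Encode segment $c$ by its first value and its increments. This takes at most $2\lambda+2+2F\le kb/4$ bits and gives an integer
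$$0\le a_c<2^{kb/4}.$$
Set unused messages to zero.

**Weights.** The binary expansion of $\theta_j\in[0,1)$ has one block per level, in increasing order. The block for level $k$ has $2k\gamma$ free digits followed by $3k\gamma$ zeros. Its free digits end at position $e_k=5\gamma(k-1)+2k\gamma$. Thus
$$2^{e_k}\theta_j=Z_j+\varepsilon_j,\qquad Z_j\in\mathbb Z,\quad0\le\varepsilon_j<2^{-3k\gamma}.\tag{3}$$
Choose the free digits, level by level, so that
$$Z_j\equiv a_c\pmod{p_{j,c}^+},\qquad Z_j\equiv0\pmod{p_{j,c}^-}\qquad(0\le c<n).\tag{4}$$
These congruences are consistent by the coprimality above. Their common modulus is below $2^{n(b+2)}\le2^{2k\gamma}$. The free digits let $Z_j$ range over $2^{2k\gamma}$ consecutive integers, so a solution exists.

Define a reference weight $\theta_j'$, with integers $Z_j'$, in the same way but with every message equal to one.

**Lemma 7 (Recovery).** *Fix a level $k$, a message index $c<n$, and distinct modules $j_1,\dots,j_k$. Put $p_i=p_{j_i,c}$ and*
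$$Q=\prod_ip_i,\qquad U=\sum_i\theta_{j_i}Q/p_i,\qquad U'=\sum_i\theta'_{j_i}Q/p_i .$$
*Then $\operatorname{dist}(2^{e_k}U,Q\mathbb Z)$ and $\operatorname{dist}(2^{e_k}U',Q\mathbb Z)$ are within $1/4$ of integers $\bar V$ and $\bar V'$. The congruence $\bar V\equiv y\bar V'\pmod Q$ is solvable, and the least absolute value of a solution is $a_c$.*

*Proof.* Let $V=\sum_iZ_{j_i}Q/p_i$ and $V'=\sum_iZ'_{j_i}Q/p_i$. We have $Q<2^{2kb}$ and $\sum_i1/p_i\le1$. By (3), $|2^{e_k}U-V|\le2^{-3k\gamma}Q\le1/4$, and likewise for $U'$. Take $\bar V=\operatorname{dist}(V,Q\mathbb Z)$ and $\bar V'=\operatorname{dist}(V',Q\mathbb Z)$. These are congruent to $\pm V$ and $\pm V'$ modulo $Q$.

By (4), $Z_{j_i}\equiv a_cZ'_{j_i}\pmod{p_i}$. Hence $V\equiv a_cV'\pmod Q$, so one of $\pm a_c$ solves the congruence.

Modulo $p_i^+$, we have $V'\equiv Q/p_i$, which is a unit. The solutions therefore form one residue class modulo
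$$\frac Q{\gcd(V',Q)}\ge\prod_ip_i^+\ge2^{kb/2}>2a_c .$$
Its least absolute value is $a_c$. □

### A.3 The decoder and its call budget

Module $j$ has the constants $\theta_j,\theta_j'$ and a label $\xi_j$. The label is the stack encoding of $(J,g,\lambda,b,\gamma,X_j)$ and has $O(\lambda^2)$ bits. Only $\theta_j$ depends on the target. The program depends only on $d$.

**Reading the input.** Run $2d+1$ independent copies of the program in parallel. The input map gives copy $i\in\{0,\dots,2d\}$ the point
$$x^{(i)}=(1-2^{-2\lambda})x+\frac{i\,2^{-2\lambda}}{2d+1}\mathbf 1\in[0,1]^d.$$
In each coordinate, at most one copy is at distance less than $2^{-2\lambda}/(4d+2)$ from $2^{-2\lambda}\mathbb Z$. At least $d+1$ copies avoid this in all coordinates. Call these copies *good*.

A good copy samples one label and uses Lemma 5(ii) to read $2\lambda$ digits of each coordinate. These digits determine its cell at every level, and the rest of its run is legal. The readout takes the median of the copies' output registers, using a fixed network of minima and maxima. Any error bound shared by the good copies holds for the median.

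**One level.** For $k=1,2,4,\dots$, the program does the following. It idles after the last level.

*Step 1. Locate the cell.* Compute its segment $c$ and its position in that segment. This takes $O(\lambda^3)$ steps, including the computation of $M$, $F$ and $e_k$.

*Step 2. Sample $k$ modules.* Start from $(U,U',Q)=(0,0,1)$. Sample $k$ times, waiting at least $g$ steps between samples. Since $\sigma$ is $g$-local, the sampled modules are distinct.

A sample from module $j$ supplies $\theta_jQ$, $\theta_j'Q$ and $X_j$. Compute $p=X_j+c$ and update
$$(U,U',Q)\leftarrow(pU+\theta_jQ,\ pU'+\theta_j'Q,\ pQ).$$
After $i$ samples, the registers hold these quantities times $2^{-i(b+2)}$. They lie in $[0,1]$ because $U,U'\le Q<2^{i(b+2)}$ for $i\ge1$. By Lemma 5(i), each update takes $O(b)$ steps. The final quantities are those of Lemma 7.

*Step 3. Reduce modulo $Q$.* Start from $u_0=U$ and iterate $u_{t+1}=Q-|2u_t-Q|$ on the scaled registers. Induction gives
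$$u_{t+1}=2\operatorname{dist}(2^tU,Q\mathbb Z).$$
Perform $e_k+1$ iterations and halve the result. Do the same for $U'$. This takes $O(k\gamma)$ steps.

*Step 4. Recover the message.* Let $L=k(b+2)$. Three registers now hold $2^{-L}\bar V$, $2^{-L}\bar V'$ and $2^{-L}Q$, with errors at most $2^{-L-2}$. Add $2^{-L-1}$ and apply Lemma 5(ii) with $L'=L+2$ to obtain the three integers. Lemmas 5(iii) and 7 then give $a_c$ in $O(L\log L)=O(k\lambda^3)$ steps.

*Step 5. Update the output.* Sum the increments up to the input's cell, in $O(kb\lambda)=O(k\lambda^3)$ steps. Form $\lfloor Mf(\text{center})\rfloor/M$ in a work register, and copy it to the output register in one step.

**Accuracy.** The center of a good copy's cell is within $3\sqrt d/(2M)$ of $x$. Once level $k$ has finished, the error is therefore at most
$$\frac{1+3\sqrt d/2}{M}\le C\,(k^2\gamma)^{-1/d}.\tag{5}$$
Later levels only improve this bound, and an unfinished level leaves the output unchanged.

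**Timing.** Since $\gamma\ge\lambda^3$, level $k$ takes at most $C_1(k\gamma+(k-1)g)$ steps, including the initial setup when $k=1$. This defines $C_1$, which depends only on the program. By the choice of $\gamma$, level 1 finishes by call $g$. All levels up to $k$ finish by call $C_2kg$, where $C_2=2(1+C_1)$.

Given $T\ge g$, take the largest power of two $k\le\max\{1,T/(C_2g)\}$. Locality gives $T\le Jg$, so $k\le J$. Level $k$ has finished by call $T$, and $k\ge T/(2C_2g)$. Since $\gamma>g/(2C_1)$, (5) gives error at most $C(T^2/g)^{-1/d}$.

Lemma 4 supplies the modules with bounded size and weights. Taking $g=r$ and $T=|S|r$ gives (2). This proves Theorem 1. □

## B Proof of the Lower Bound

We use two published results.

- **Sign counting** (Warren, 1968; Pollack & Roy, 1993). Any $n$ polynomials of degree at most $\Delta\ge1$ in $v$ real variables realize at most $(Cn\Delta)^v$ sign vectors in $\{-,0,+\}^n$, with $C$ absolute.
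- **Ramsey's theorem** (Erdős & Rado, 1952). For each $s$ there is $h$ such that every $c$-coloring of the increasing $s$-tuples from $\exp_h(c+\ell)$ indices is constant on the tuples from some $\ell$ indices.

### B.1 Sign vectors along long sequences

**Lemma 8 (A small gap).** *Let $R\ge1$. Among any $n\ge2R+4$ distinct reals there are $t_1<t_2<t_3<t_4$ with*
$$t_3-t_1\ge R(t_2-t_1)\qquad\text{or}\qquad t_4-t_2\ge R(t_4-t_3).$$

*Proof.* Sort the numbers, and suppose the smallest gap lies between positions $i$ and $i+1$. Take positions $(i,i+1,n-1,n)$ if $i\le n/2$, and $(1,2,i,i+1)$ otherwise. □

Consider blocks of variables $\vartheta_0,\dots,\vartheta_K\in\mathbb R^q$. A *$(D,\Delta)$-form* is a polynomial
$$\Psi=\sum_{\mathbf i\in\{1,\dots,D\}^K}\omega_{\mathbf i}(\vartheta_0)\prod_{k=1}^K\phi_{k,i_k}(\vartheta_k),$$
where all $\omega_{\mathbf i}$ and $\phi_{k,i}$ have degree at most $\Delta$. Direct sign counting has an exponent proportional to $K$. The next lemma makes the exponent constant when the blocks can be selected from a long sequence.

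**Lemma 9 (Few unavoidable sign vectors).** *For each $q$ and $D\ge2$ there are $C,h$ with the following property. For any family of $n$ $(D,\Delta)$-forms there is a set $\mathcal S$ of at most $(2^Kn\Delta)^C$ sign vectors such that, for all $\theta_0,\theta_1,\dots,\theta_J\in\mathbb R^q$ with $J\ge\exp_h(2^Kn\Delta)$, the family's sign vector at $(\theta_0,\theta_{j_1},\dots,\theta_{j_K})$ belongs to $\mathcal S$ for some $1\le j_1<\dots<j_K\le J$.*

*Proof.* Put $R=(2D)^{2K}$, $s=2D+4$ and $\ell=2R+2D+4$. We will use a fixed list of *tests*. Each is a polynomial in $\theta_0$ and at most $s$ further blocks. The list contains every polynomial whose sign is used below, for every possible outcome of the discrete choices. Step 5 checks that it has at most $2^{CK}n$ members, each of degree at most $2^{CK}\Delta$.

*Step 1. Make the tests constant.* Color each increasing $s$-tuple by its test signs, evaluating shorter tests on its initial entries. The tests have only $(s+1)q$ variables, so the colors belong to a fixed set of size at most $(2^Kn\Delta)^C$.

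Apply Ramsey's theorem to obtain $\ell+s$ indices, and discard the last $s$. Relabel the others $1,\dots,\ell$. Each test now has one sign on all increasing tuples of its length. We refer to this as *homogeneity*.

Let $I=\{D+1,\dots,\ell-D\}$, and let $I'$ be $I$ without its two endpoints. We show that the color determines the sign of each form on all increasing $K$-tuples from $I'$. This proves the lemma.

*Step 2. Choose a basis at each position.* Fix a form and a position $k$. Consider the $D\times\ell$ matrix $(\phi_{k,i}(\theta_j))_{i,j}$. Its minors are tests, so the color determines its rank $e$. If $e=0$, the form vanishes on the subsequence.

Otherwise, the color identifies $e$ rows whose minor has one nonzero sign on all increasing $e$-tuples. Denote this minor by $[j_1,\dots,j_e]$, with the sign chosen to make it positive on these tuples. For $0\le i<e$, define
$$f_i(j)=[\,1,\dots,i,\ j,\ \ell-e+i+2,\dots,\ell\,].$$
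Each $f_i$ lies in the row space and is positive on $I$. Moreover, $f_i(i+1)\ne0$, while $f_{i'}(i+1)=0$ for $i'>i$. Hence the $f_i$ form a basis of the row space.

We claim that for $i\le e-2$ and $j<j'$ in $I$,
$$\frac{f_{i+1}(j')}{f_i(j')}\ge R\,\frac{f_{i+1}(j)}{f_i(j)}.\tag{6}$$
Put $a=i+1$, $a'=\ell-e+i+2$, and $\langle u,v\rangle=[1,\dots,i,u,v,a'+1,\dots,\ell]$. Then $f_{i+1}(j)=\langle a,j\rangle$ and $f_i(j)=\langle j,a'\rangle$. Thus (6) is the inequality
$$\langle u_1,u_3\rangle\langle u_2,u_4\rangle\ge R\,\langle u_1,u_2\rangle\langle u_3,u_4\rangle\tag{7}$$
at $(u_1,u_2,u_3,u_4)=(a,j,j',a')$. This is a test on $e+2$ increasing indices. By homogeneity, it suffices to verify it for one quadruple in $I$.

Set $t(u)=\langle a,u\rangle/\langle u,a'\rangle$. The three-term Plücker identity gives
$$t(v)-t(u)=\frac{\langle a,a'\rangle\langle u,v\rangle}{\langle u,a'\rangle\langle v,a'\rangle}>0\qquad(u<v\text{ in }I).$$
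With $t_p=t(u_p)$, inequality (7) becomes
$$\frac{t_3-t_1}{t_2-t_1}\cdot\frac{t_4-t_2}{t_4-t_3}\ge R.$$
Both factors are at least one, and Lemma 8 makes one of them at least $R$. This proves (6).

*Step 3. Expand the form.* Write $f_{k,i}$ for the basis at position $k$. On the subsequence,
$$\Psi=\sum_{\mathbf i}\beta_{\mathbf i}\prod_kf_{k,i_k}(j_k),\tag{8}$$
with at most $D^K$ terms. Apply Cramer's rule on the first $e$ indices at each position. It expresses $\beta_{\mathbf i}$ as a rational function of $\theta_0$ and the first and last $D$ blocks. Its degree is $O(K\Delta)$, and its denominator is nonzero on the subsequence. The signs of the $\beta_{\mathbf i}$ are therefore determined by tests.

*Step 4. Identify a dominant term.* Take two nonzero terms of (8), indexed by $\mathbf i\ne\mathbf i'$. The logarithm of the absolute value of their ratio is
$$\Lambda=\log|\beta_{\mathbf i}/\beta_{\mathbf i'}|+\sum_{k:\,i_k\ne i_k'}\psi_k(j_k),\qquad\psi_k=\log(f_{k,i_k}/f_{k,i_k'}).$$
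By (6), each $\psi_k$ in this sum is monotone on $I$, in a known direction, with steps of size at least $\log R$.

Apply Lemma 8 to whichever of $\pm\psi_k$ is increasing. Each alternative in that lemma concerns three indices. After exponentiating and clearing denominators, it is a test on those indices and the $2D$ end blocks. One alternative therefore holds for all increasing triples in $I$, and the color identifies one that does.

Choose $c_k=\min I$ for the first alternative and $c_k=\max I$ for the second. Put $\delta_k(j)=\psi_k(j)-\psi_k(c_k)$. On $I'$, this function has a known constant sign and satisfies $|\delta_k|\ge\log R$. Its absolute values at any two indices differ by a factor of at least $R$. We obtain
$$\Lambda=\delta_0+\sum_{k:\,i_k\ne i_k'}\delta_k(j_k),\tag{9}$$
where $\delta_0$ depends only on $\theta_0$ and the first and last $D+1$ blocks. Its sign is determined by a test.

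For any two summands of (9), ask whether one exceeds $2K$ times the other in absolute value. After exponentiating, this is a test on the first and last $D+1$ blocks and at most two indices of $I'$. Its answer is the same on all increasing tuples.

The ratio of the two absolute values cannot always lie in $[1/(2K),2K]$, because moving one index changes it by a factor of at least $R>(2K)^2$. Thus one summand, identified by the color, exceeds $2K$ times each of the at most $K$ others. Consequently $|\Lambda|\ge\frac12\log R$, and the color determines the sign of $\Lambda$.

Of any two nonzero terms in (8), one is therefore larger in absolute value by a factor of at least $\sqrt R=(2D)^K$, and the color says which. The largest term exceeds all the others combined and gives the sign of $\Psi$. If there is no nonzero term, then $\Psi=0$.

*Step 5. Count the tests.* For each form, a test is specified by the row sets and their signs, at most two multi-indices, the choices $c_k$, and at most two summands with their signs. There are $2^{O(K)}$ possibilities. Each test comes from rational functions of degree $O(K\Delta)$ raised to powers at most $R$, so its degree is $2^{O(K)}\Delta$. These are the bounds used in Step 1. □

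### B.2 From sign vectors to approximation error

Take the $N=\nu^d$ cell centers $x_i$ of the grid of side $1/\nu$. Any values $y_i=\pm1/(2\nu)$ extend to a member of $\mathcal F$: clip $\min_i\{y_i+\|x-x_i\|_2\}$ to $[-1,1]$. Suppose that
$$\mathcal P_B(J,K,r)<1/(4\nu).\tag{10}$$
Then each of the $2^N$ labelings has a library in which every $K$-stage subnetwork has the prescribed signs, with margin greater than $1/(4\nu)$.

Let $\theta_0$ contain the input and readout weights, and let $\theta_j$ contain the weights of $G_j$. Pad these vectors to a common length $q$.

Fix a grid point and an on/off assignment to the $O(Kr)$ ReLUs of a subnetwork. Each stage then acts on $(z,1)$ by an $(m+1)\times(m+1)$ matrix. Its entries are polynomials of degree $O(r)$ in the weights of that stage. Every preactivation, and the output, is thus a $(D,\Delta)$-form with $D=(m+1)^2$ and $\Delta=O(r)$.

Over all grid points and assignments there are at most $N2^{CKr}$ such forms. Their signs determine the actual activations, by induction over the layers, and hence the labeling.

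We show that in either case of Theorem 2, assumption (10) implies
$$2^N\le(N2^{Kr})^{C_3},\tag{11}$$
where $C_3$ depends only on the architecture. This inequality fails for $N\ge C_4Kr$, with $C_4$ depending only on $C_3$. We take $\nu$ minimal with $\nu^d\ge C_4Kr$, so that $N=O(Kr)$.

**Arbitrary weights.** For large enough $h$, the hypothesis $J\ge\exp_h(Kr)$ gives the length required by Lemma 9. Every library then has a subnetwork whose sign vector lies in the fixed set $\mathcal S$. Different labelings require different sign vectors, so $2^N\le|\mathcal S|$. This gives (11).

**Bounded weights.** A subnetwork has $L=O(Kr)$ affine layers, of width at most some constant $w$. Put $\kappa=(w+1)B$. Values after $t$ layers are bounded by $\kappa^t$. By induction, changing each weight by at most $\delta$ within $[-B,B]$ changes the output by at most $L\delta\kappa^L$. This is below $1/(4\nu)$ for $\delta=B^{-C_5Kr}$ and a suitable $C_5$.

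Cover $[-B,B]^q$ by $\lceil2B/\delta\rceil^q$ cubes of side $\delta$. If $J\ge B^{CKr}$ with $C$ large enough, some cube contains $K$ modules. Keep these modules and replace each by the first of them. The margin ensures that the labeling is unchanged.

Every labeling is now realized with a single shared module. Setting $\vartheta_1=\dots=\vartheta_K$ in the forms leaves only $2q$ variables, so sign counting gives (11).

In both cases (10) is impossible. Hence $\mathcal P_B(J,K,r)\ge1/(4\nu)\ge c\,(Kr)^{-1/d}$, which proves Theorem 2. □
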